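# LEARNING DEEP CHOICE HIERARCHIES FROM MARKET SHARES ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a choice hierarchy be recovered when its inputs are neither controlled nor observed? We study nested-logit trees of arbitrary depth and arity. The learner sees only the probability vectors of independent markets, with no prices, covariates, instruments or changes of menu. Suppose item utilities, measured against an outside option, vary independently. Then these vectors identify the tree, every temperature and every market's utilities. This holds for all nonconstant utility distributions, with no moment, density, non-Gaussianity or genericity condition. For bounded utilities we give an algorithm whose sample size and running time are polynomial in the number of items and the conditioning parameters. It works at any depth and needs no lower bound on shares. Identification survives a market-wide shock when the root has three or more branches. For bounded utilities with product support, it needs neither independence nor an outside option. An exact counterexample shows why such side conditions are needed. Finally, hidden inputs require $\Omega(n\log n)$ responses, whereas four suffice for chosen inputs.

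## 1 INTRODUCTION

How much access does it take to learn how alternatives are nested? Anonymous (2026) showed that four probability responses determine a nested-logit model of any depth. Their learner sets a separate continuous input for each item, and each utility must be an exact affine function of that input. They name realistic access as the central open direction. The natural source of full probability vectors is market-share data. There the analyst does not set the utilities, and demand shocks move them in unrecorded ways.

We show that the inputs can be discarded. It is enough that the utilities vary independently. We give three results.

- **Identification (Theorem 1).** The law of the share vector determines the entire hierarchy, whatever the marginal laws of the utilities.
- **Efficient learning (Theorem 3).** Polynomially many inexact share vectors give the exact tree and accurate temperatures in polynomial time, even at depth linear in the number of items.
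- **The cost of hidden inputs (Theorem 4).** Order $n\log n$ responses are necessary already for two nests.

The mechanism is a change of sign. Cut a nest in two, and reconstruct the values of the two sides using a trial temperature. If the trial is too hot, the values are negatively correlated for every cut. At the true temperature they are uncorrelated exactly when the cut respects the children of the nest. Thus *the temperature of a nest is the largest one at which some cut decorrelates*. The same signs show that estimation errors are averaged along the tree instead of being multiplied.

## 2 INFORMATION MODEL AND CLOSEST WORK

The items are the leaves of a rooted tree whose internal vertices have at least two children. We identify a vertex with its set of leaves. Internal vertices have temperatures $\tau_v=1/k_v>0$, with $\tau_{\rm root}=1$ and $\tau_c<\tau_v$ for every internal child $c$ of $v$. This is the usual random-utility order after equal-temperature edges are collapsed. Given item utilities $f_i$, and writing $P_X=\sum_{i\in X}p_i$, the response $p$ is defined by $P_{\rm root}=1$ and

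$$f_v=\tau_v\log\sum_{c:\,\mathrm{pa}(c)=v}e^{f_c/\tau_v},\qquad f_c=f_v+\tau_v\log\frac{P_c}{P_v}. \tag{1}$$

Each market draws its utility vector from the same unknown law. The learner sees $p$ and nothing else.

An *outside option* is an item $0$ known to be a child of the root. The other items are then $[n]$, with $n\ge2$. Deleting $0$ leaves the *inside tree*. Its root $r$ has temperature one and may have a single child. With $L_X=\log(P_X/p_0)$, equation (1) gives the classical share inversion (Berry, 1994):

$$f_v-f_0=L_r+\sum_{u\to c}\tau_u(L_c-L_u). \tag{2}$$

The sum runs over the edges of the path from $r$ to $v$. We consider three regimes.

- **(I) Normalized outside option.** $f_0=0$, and $f_1,\dots,f_n$ are independent and nonconstant.
- **(II) Market-wide shock.** There is an outside option, and $f_0,\dots,f_n$ are independent with finite variances. The utilities $f_1,\dots,f_n$ are nonconstant, and $r$ has at least two children.
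- **(III) No distinguished item.** There are at least three items, and the utilities are bounded and nonconstant. Their joint support contains the corners of its bounding box. They may otherwise be arbitrarily dependent.

**What earlier structure learning uses.** Benson et al. (2016), Kovach & Tserenjigmid (2022) and Yu et al. (2026) use changes of menu. Aboutaleb et al. (2020) and Almagro & Manresa (2020) use covariates. Anonymous (2026) uses chosen inputs, and we take from that paper the plan of passing one scalar message per nest through the tree. Their messages start at observed inputs and travel upward. Ours start at the root.

| | This paper | Anonymous (2026) | Yu et al. (2026) |
|---|---|---|---|
| Intervention | None | Every item's input | The menu |
| Utilities | Random and unobserved | Affine in known inputs | Fixed |
| Probability vectors | Polynomial; $\Omega(n\log n)$ | Four | $\Theta(\log n)$ for one layer of nests |

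**Independence in place of instruments.** Nesting parameters are ordinarily identified by excluded instruments (Berry, 1994; Berry & Haile, 2014; Monardo et al., 2026). Replacing instruments by restrictions on shocks is an established idea (Graham, 2008; Gabaix & Koijen, 2024; MacKay & Miller, 2025). The closest results we know are two. Qian (2026) proves global identification from uncorrelated shocks in a linear system with one known aggregate. Baker & George (2026) identify the parameters of given nests through a share-form likelihood. Here the system is nonlinear, the aggregates are unknown and nested to any depth, and the shock laws are unrestricted. We know of no earlier result that recovers an unknown nesting tree from shares alone.

Regime (I) is also a nonlinear independent component analysis problem. Such problems are unidentifiable in general (Hyvärinen & Pajunen, 1999), although some restricted mixing classes are identifiable (Buchholz et al., 2022). Product support, as in (III), has been used to identify representations (Ahuja et al., 2023). Our main classical tool is the correlation inequality of Harris (1960), in the form of Esary et al. (1967).

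## 3 CUT CORRELATIONS AND EXACT IDENTIFICATION

Fix an internal vertex $v$, and put $\pi_X=P_X/P_v$ for $X\subseteq v$. A *cut* is a partition $v=S\sqcup T$ into nonempty sets. It is *clean* if it splits no child of $v$. For a trial temperature $t>0$, define the message

$$U_S(t)=f_v+t\log\pi_S .$$

By (2), $U_S(t)-f_0$ is observable once the vertices and temperatures strictly above $v$ are known. Write $\partial_l=\partial/\partial f_l$. Lemma 5 gives

$$\partial_lU_S(t)\ge\pi_l\quad(l\in S),\qquad \partial_lU_S(t)=\pi_l(1-t\kappa_{S,l})\quad(l\in T). \tag{3}$$

Here $\kappa_{S,l}\ge k_v$, with equality exactly when the child containing $l$ is disjoint from $S$.

**A three-item example.** Take the tree $(0,(1,2))$ with $f_0=0$ and unknown inner temperature $\tau$. The value $f_{12}=\log((1-p_0)/p_0)$ is observed, and

$$U_i(t)=\frac t\tau f_i+\Big(1-\frac t\tau\Big)f_{12},\qquad i=1,2 .$$

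For $t<\tau$, both messages increase in both utilities. For $t>\tau$, each utility raises its own message and lowers the other. The correlation is therefore positive below $\tau$, zero at $\tau$, and negative above it.

**Exact procedure.** Let $\varphi=\tanh$ in (I), and let $\varphi$ be the identity in (II). Set

$$\Gamma_v(t,S)=\operatorname{Cov}\big(\varphi(U_S(t)-f_0),\,\varphi(U_T(t)-f_0)\big)-\operatorname{Var}f_0 .$$

In (II), first compute $\operatorname{Var}f_0=\max_S\operatorname{Cov}(L_S,L_{[n]\setminus S})$ over the cuts of $r$. Start at $r$ with $\tau_r=1$. At each lower internal vertex, take

$$\tau_v=\max\{t>0:\ \Gamma_v(t,S)=0\text{ for some cut}\}. \tag{4}$$

Place two items in the same child of $v$ when no cut with $\Gamma_v(\tau_v,S)=0$ separates them. Recurse on the children that are not singletons.

**Theorem 1 (Identification without inputs).** Within each of the regimes (I), (II) and (III), the law of $p$ determines the tree and all temperatures. Consequently, each response determines all utility differences in its market, and hence that market's choice probabilities on every menu.

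**Identification mechanism.** In (I) and (II), the signs in (3) hold at every utility vector. Harris's inequality converts them into covariance signs under every product law. In (III), the response that maximizes $P_S$ over the support must come from the corner where exactly the items of $S$ are high. The support thus contains labeled experiments, although nobody ran them. Appendix B gives the proof.

If a context $x$ is observed, Theorem 1 can be applied conditionally on $x$. It therefore covers utilities $f_i=g_i(x,\xi_i)$ with arbitrary coupled feature maps $g_i$, provided a regime holds given $x$.

**Proposition 2 (A side condition is needed).** For each $\tau\in(0,1]$ there is a model on $(0,(1,2))$ with inner temperature $\tau$ and independent utilities of finite variance, such that the law of $p$ does not depend on $\tau$. At $\tau=1$ the tree is flat and $f_0=0$. For $\tau<1$ all three utilities are nonconstant.

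Thus one cannot simply drop the normalization in (I), the branching condition in (II), or the boundedness of independent utilities in (III).

## 4 FROM IDENTIFICATION TO POLYNOMIAL-TIME LEARNING

Formula (4) ranges over exponentially many cuts. It also reuses all the temperatures estimated above $v$, so even a constant loss per level would be exponential in depth. We remove both obstacles.

Assume known bounds $R,K\ge1$ and $\sigma,\gamma\in(0,1]$ such that

$$|f_i|\le R\ \ (0\le i\le n),\qquad \operatorname{Var}f_i\ge\sigma^2\ \ (i\in[n]),\qquad k_v\le K,\qquad k_c-k_v\ge\gamma , \tag{5}$$

where the last bound concerns every internal child $c$ of $v$. Put

$$\Lambda=\frac{nKR}{\sigma\gamma}\ \text{ in (I)},\qquad \Lambda=\frac{ne^{KR}}{\sigma\gamma}\ \text{ in (II)}.$$

**Theorem 3 (Learning at any depth).** There are an absolute constant $C$ and an algorithm with the following property. Assume (5) and either (I) or (II), and let $\varepsilon,\delta\in(0,1)$. The algorithm receives

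$$m\ge\Lambda^C\varepsilon^{-2}\log(2/\delta)$$

independent responses. Each coordinate may be multiplied adversarially by a factor in $[e^{-\eta},e^{\eta}]$, where $\eta\le\varepsilon\Lambda^{-C}$. With probability at least $1-\delta$, the algorithm returns the true tree and temperatures satisfying $|\hat\tau_v/\tau_v-1|\le\varepsilon$ for all $v$. It uses $\mathrm{poly}(m)$ arithmetic operations, exponentials and logarithms.

Arity is unrestricted. In (I), shares may be exponentially small in $KR$ at no extra cost.

**Algorithm.** Appendix C constructs a routine CHILDREN, which partitions a set of items using a table of positive numbers with one row per market. Appendix D fixes a mesh parameter $\zeta=\varepsilon\Lambda^{-O(1)}$. Let $\mathcal G$ consist of the multiples of $\zeta/K$ in $[1/(2K),1]$.

At $r$, run CHILDREN on the ratios $p_i/p_0$, and set $\hat\tau_r=1$. In (I), put $\hat V=0$. In (II), let $\hat V$ be the empirical covariance of $L_S$ and $L_{[n]\setminus S}$ for one returned block $S$. Process every nonsingleton block $v$ as follows.

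1. Form $\hat D_v=L_r+\sum_{u\to c}\hat\tau_u(L_c-L_u)$ in each market.
2. For each $t\in\mathcal G$, run CHILDREN on the table $(e^{\hat D_v/t}\pi_i)_{i\in v}$, obtaining a partition $\Pi_t$. Collect all proper blocks of all these partitions.
3. Let $\hat\tau_v$ be the largest $t\in\mathcal G$ such that, for some collected $S$, the empirical covariance of $\hat D_v+t\log\pi_S$ and $\hat D_v+t\log\pi_{v\setminus S}$ is at least $\hat V$.
4. Recurse on $\Pi_{\hat\tau_v}$. Report failure if no $t$ qualifies or this partition is trivial.

**Upper-bound mechanism.** At the true temperature in (I), table entries from different children are independent. Exponential tilting by a sum of entries then factors across children, which lets us grow a child one item at a time. In (II), normalized pairwise moments serve the same purpose.

Depth is controlled by a second property. The derivative of $\hat D_v$ in $f_v$ is a *convex combination* of the ratios $\hat\tau_u/\tau_u$ above $v$. By (3), the new temperature inherits at most the largest earlier relative error, plus a small additive term.

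**Three consequences.**

- *Unbounded utilities.* Conditioning on $[-R,R]^{n+1}$ preserves independence. One can apply the theorem to the conditioned law and add $m\sum_i\Pr(|f_i|>R)$ to the failure probability. In (I), Gaussian and exponential tails therefore retain polynomial bounds.
- *Individual choices.* If all shares are at least $p_{\min}$, a Chernoff bound shows that $O(\eta^{-2}p_{\min}^{-1}\log(nm/\delta))$ choices per market give the required precision.
- *Unseen menus.* Put $H=2R+\log n$. Given a market's exact response, (2) with the estimated temperatures recovers its utilities within $\varepsilon H$. Theorem 16 of Anonymous (2026) bounds total variation on every menu by $(E+O(d\log n))/(2t_{\min})$, for utility error $E$, temperature error $d$ and least temperature $t_{\min}$. Here this is $O(\varepsilon KH)$.

**Theorem 4 (Hidden inputs need many responses).** Let $n=2a$ with $a\ge3$. In regime (I), suppose the inside tree is promised to consist of two nests of size $a$ and temperature $1/2$. Suppose also that the $e^{2f_i}$ are known to be standard exponential. Any estimator that recovers every such tree with probability at least $1/2$ needs at least

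$$\tfrac1{16}(a-2)\log(a/2)$$

exact responses.

**Lower-bound mechanism.** The responses have an explicit density. Swapping two items between the nests changes it by only $O(1/n)$ in relative entropy, and there are $n^2/4$ swaps to distinguish (Appendix E).

## 5 LIMITATIONS AND CONCLUSION

Independence is a substantive assumption. Nest-level shocks and strategic pricing generally violate (I) and (II). Regime (III) permits dependence, but we prove no sample bound for it. Shares alone reveal utility differences and substitution patterns; they cannot reveal a price coefficient.

The exponent $C$ is large and has not been optimized, and we report no experiments. The bound in (II) is exponential in $KR$. We leave open whether the rate in Theorem 4 is attainable, and whether prediction is possible in polynomial time without the gap $\gamma$.

Under these assumptions, the hierarchy is encoded in the joint fluctuation of the shares and can be decoded efficiently at any depth. Chosen inputs reduce the number of responses, but identification does not require them.

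## AI USE STATEMENT

This paper was produced by an AI system. The proofs have not been machine-checked or independently reviewed.

## A DERIVATIVES AND CORRELATION INEQUALITIES

In (I) and (II), vertices belong to the inside tree. In (III), they belong to the whole tree. For a fixed internal vertex $v$, define

$$Y_i=e^{k_vf_v}\pi_i\quad(i\in v),\qquad Y_X=\sum_{i\in X}Y_i .$$

If $c$ is the child containing $i$, then (1) gives $Y_i=e^{k_vf_c}p_i/P_c$. Hence $Y_i$ depends only on the utilities in $c$.

**Lemma 5 (Derivatives).** The following hold at every utility vector.

(a) For $l\in v$, $\partial_lf_v=\pi_l$. For distinct $i,l\in v$,

$$\partial_l\log\pi_i=-\kappa_{il}\pi_l,\qquad \kappa_{il}=k_v+\sum_w\frac{k_w-k_{\mathrm{pa}(w)}}{\pi_w},$$

where $w$ ranges over the internal vertices strictly below $v$ that contain both $i$ and $l$.

(b) For a cut $(S,T)$ and $l\in T$, we have $\partial_l\log\pi_S=-\kappa_{S,l}\pi_l$, where $\kappa_{S,l}=\sum_{i\in S}\pi_i\kappa_{il}/\pi_S$. For $l\in S$, we have $\partial_l\log\pi_S>0$. In particular, (3) holds with the stated equality case.

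(c) If all $k_w\le K$ and $\varnothing\ne X\subseteq v$, the gradients of $\log\pi_X$ and $\log Y_X$ have entries in $[-K,K]$ and $\ell_1$ norm at most $2K$.

*Proof.* The chain rule in (1) gives $\partial_lf_w=p_l/P_w$ for $l\in w$. Summing $k_u(f_c-f_u)$ along the path from $v$ to $i$ gives

$$\log\pi_i=k_{\mathrm{pa}(i)}f_i-k_vf_v-\sum_{w\ni i}(k_w-k_{\mathrm{pa}(w)})f_w ,$$

with $w$ internal and strictly below $v$. Differentiation proves (a). Averaging over $i\in S$ proves the first claim in (b), and $\pi_S=1-\pi_T$ gives the second.

Each $\nabla f_w$ is a probability vector, and the subtracted coefficients above sum to $k_{\mathrm{pa}(i)}$. Thus $\nabla\log\pi_i$ and $\nabla\log Y_i$ are each a difference of two nonnegative vectors of $\ell_1$ norm at most $K$. The gradients for sets are convex combinations of these, which proves (c). □

Call two functions *aligned* if, in each coordinate, both are nondecreasing or both are nonincreasing. Harris's inequality states that square-integrable nondecreasing functions of independent real variables have nonnegative covariance. Reflecting coordinates extends it to aligned functions.

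**Lemma 6 (Strict and quantitative forms).** Let $g,h$ be aligned, square-integrable $C^1$ functions of the independent utilities in $v$.

(a) If both are strictly monotone in some nonconstant coordinate, then $\operatorname{Cov}(g,h)>0$.

(b) Assume (5), and let $\mathcal E$ be a set of utility vectors with probability at least $q$. Suppose that for each $l\in v$ there are constants $\alpha_l,\beta_l>0$, with $\alpha_l\beta_l\ge b$, such that

$$|\partial_lg|\ge\alpha_l\pi_l,\qquad|\partial_lh|\ge\beta_l\pi_l$$

at every point obtained from $\mathcal E$ by moving coordinate $l$ by at most $1/K$. Then

$$\operatorname{Cov}(g,h)\ge\mu bq^2,\qquad \mu:=\frac{\sigma^2}{72n^4K^2R^2}.$$

*Proof.* Fix $l$. Let $\bar g(x)$ and $\bar h(x)$ be the averages over the other coordinates when $f_l=x$. Let $f_l'$ be an independent copy of $f_l$. Harris's inequality conditional on $f_l$, and the law of total covariance, give

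$$\operatorname{Cov}(g,h)\ge\tfrac12\mathbb E\big[(\bar g(f_l)-\bar g(f_l'))(\bar h(f_l)-\bar h(f_l'))\big]. \tag{6}$$

The product is nonnegative. In (a) it is positive whenever $f_l\ne f_l'$, which proves that part.

For (b), some item always has $\pi_l\ge1/n$. Choose $l$ so that $\mathcal E'=\mathcal E\cap\{\pi_l\ge1/n\}$ has probability at least $q/n$. Put $\omega(x)=\Pr((x,f_{-l})\in\mathcal E')$. By Lemma 5(c), moving coordinate $l$ by at most $1/K$ from $\mathcal E'$ keeps $\pi_l\ge1/(3n)$.

For $x,x'\in[-R,R]$, integrate along the initial part of the segment from $x$ to $x'$ of length $|x-x'|/(2KR)\le1/K$. Using monotonicity on the remainder,

$$|\bar g(x)-\bar g(x')|\ge\frac{\alpha_l\,\omega(x)\,|x-x'|}{6nKR}.$$

The same holds for $\bar h$ with $\beta_l$. Substitute in (6). Then use $\mathbb E(x-f_l')^2\ge\sigma^2$ for every $x$, and $\mathbb E\,\omega(f_l)^2\ge(q/n)^2$. □

## B PROOFS OF THE IDENTIFICATION RESULTS

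*Proof of Theorem 1 in (I) and (II).* The messages are Lipschitz in the inside utilities and independent of $f_0$. Hence all the covariances exist, and in both regimes

$$\Gamma_v(t,S)=\operatorname{Cov}\big(\varphi(U_S(t)),\varphi(U_T(t))\big).$$

For $t\ge\tau_v$, equation (3) shows that $\varphi(U_S)$ and $-\varphi(U_T)$ are aligned. There are three cases.

- If $t>\tau_v$, both are strictly monotone in every coordinate. Lemma 6(a) gives $\Gamma_v(t,S)<0$.
- If $t=\tau_v$ and the cut splits a child, both are strictly monotone in each coordinate of that child. Again $\Gamma_v(t,S)<0$.
- If $t=\tau_v$ and the cut is clean, then $U_S=\tau_v\log Y_S$ and $U_T=\tau_v\log Y_T$ depend on disjoint utilities. Thus $\Gamma_v(t,S)=0$.

At $r$ we have $U_S(1)-f_0=L_S$. In (II), $r$ has a clean cut, so the stated formula for $\operatorname{Var}f_0$ is correct. At every vertex, the cuts with $\Gamma_v(\tau_v,S)=0$ are exactly the clean cuts, and they determine the children. This includes the case where $r$ has one child and no clean cut. Each lower internal vertex has a clean cut, so (4) holds there. Induction from $r$, using (2), determines the tree and all temperatures. □

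*Proof of Theorem 1 in (III).* For a nonempty proper set $S$ of items, let $p^S$ be the response at the corner where the utilities in $S$ are maximal and the others minimal. By Lemma 5(b) at the root, $P_S$ increases strictly in the coordinates of $S$ and decreases strictly in the others. The support of $p$ is the image of the compact support of $f$. Hence $p^S$ is the unique maximizer of $P_S$ on that support, and the law of $p$ determines it.

For distinct $i,j,l$, Lemma 5(a) gives $\partial_l\log(p_i/p_j)=p_l(\kappa_{jl}-\kappa_{il})$. This is negative everywhere if $j$ lies outside the least common ancestor of $i$ and $l$. Otherwise it is nonnegative everywhere. Comparing the odds $p_i/p_j$ at $p^{\{i\}}$ and $p^{\{i,l\}}$ therefore determines the leaf set of that ancestor. Every internal vertex arises in this way.

Now let an internal vertex $v$ have parent $u$ and a sibling $c$. Choose a child $c'$ of $v$, an item $j\in c'$, and an item $l\in v\setminus c'$. By (1),

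$$f_{c'}-f_c=\tau_v\log(P_{c'}/P_v)+\tau_u\log(P_v/P_c).$$

The left side is the same at the corners $\{j\}$ and $\{j,l\}$, whereas $P_{c'}/P_v$ differs. Subtracting the two equations determines $\tau_v/\tau_u$. The root temperature is one, so all temperatures follow. □

In all three regimes, (1) then recovers utility differences from a response.

*Proof of Proposition 2.* We use the positive stable variable familiar from the variance-components form of nested logit (Cardell, 1997). Let $W>0$ satisfy $\mathbb Ee^{-sW}=e^{-s^\tau}$, so $W=1$ when $\tau=1$. Let $G_1,G_2$ be Gamma$(1/2,1)$ variables, with all three variables independent. Set $f_0=\tau\log W$ and $f_i=\tau\log G_i$. These have finite variances.

The sum $G=G_1+G_2$ is standard exponential and independent of $G_1/G$. Moreover,

$$\frac{p_i}{p_0}=\Big(\frac GW\Big)^{\tau}\frac{G_i}{G},\qquad \Pr\big((G/W)^\tau>y\big)=\mathbb Ee^{-Wy^{1/\tau}}=e^{-y}.$$

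The two factors are independent, and neither law depends on $\tau$. □

## C FINDING THE CHILDREN OF A VERTEX

Assume (5), and recall $H=2R+\log n$. Every inside value lies in $[-R,R+\log n]$, and values do not increase along a downward path. Hence $0\le-\log\pi_i\le K(f_v-f_i)\le KH$. For nonempty $X$ it follows that

$$|f_v-f_0|\le H,\qquad|\log Y_X|\le2KH,\qquad|L_X|\le2KH. \tag{7}$$

Let $c$ be an internal child of $v$, and let $c=S\sqcup T$ be a cut of $c$. Then $\log Y_S=k_vf_c+\log(P_S/P_c)$. Lemma 5 at $c$, with $k_v\ge1\ge\gamma$ and $k_c-k_v\ge\gamma$, gives

$$\partial_l\log Y_S\ge\gamma\frac{p_l}{P_c}\quad(l\in S),\qquad\partial_l\log Y_S\le-\gamma\frac{p_l}{P_c}\quad(l\in T). \tag{8}$$

The same holds with $S$ and $T$ exchanged. The *ideal table* at $v$ has entries

$$Z_i=e^{k_v(f_v-f_0)}\pi_i=e^{-k_vf_0}Y_i .$$

**Proposition 7 (The routine CHILDREN).** In each of (I) and (II) there are a tolerance $\theta=\Lambda^{-O(1)}$ and a routine that turns any positive table into a partition in $\mathrm{poly}(m,\Lambda)$ operations. If $m\ge\Lambda^{O(1)}\log(2/\delta)$, the following holds with probability at least $1-\delta/2$. For every internal $v$, and every table within entrywise factors $e^{\pm\theta}$ of its ideal table, the routine returns the children of $v$.

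### C.1 Regime (I): growth by exponential tilting

Here $Z=Y$. Let $\mathcal S$ be the set of integer powers of two in $[e^{-2KH}/(16n),\,e^{2KH}]$, and let $J=|\mathcal S|=O(KH)$. Put

$$\Delta=\frac{\mu\gamma^2}{6144\,n^3J^2},\qquad\theta=\frac{\Delta}{200\,nKH}.$$

For $s\in\mathcal S$, nonempty $S\subseteq v$ and $X\subseteq v$, define

$$w_{s,X}=e^{-sY_X},\qquad M(S,X,s)=\frac{\mathbb E[w_{s,X}\log Y_S]}{\mathbb Ew_{s,X}} .$$

Let $\hat M$ be the corresponding ratio of empirical means computed from the supplied table.

**Routine.** Start a block with one unassigned item, $S=\{i\}$. For each $s\in\mathcal S$, list the unassigned items $j\notin S$ whose empirical mean of $1-w_{s,\{j\}}$ is at most $3/(8n)$. Call them $j_1,\dots,j_h$, and put $X_a=\{j_1,\dots,j_a\}$, with $X_0=\varnothing$. If

$$|\hat M(S,X_a,s)-\hat M(S,X_{a-1},s)|>\frac{\Delta}{2n}$$

for some $s$ and $a$, add that $j_a$ to $S$ and repeat. Otherwise output $S$ and start another block.

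**Accuracy.** Over all $v$, the definitions involve at most $2nJ4^n$ means, of variables bounded by $2KH$. By Hoeffding's inequality and a union bound, all ideal empirical means are within $\theta$ of their expectations with the required probability.

Perturbing the table changes each $w_{s,X}$ and each $\log Y_S$ by at most $\theta$. So the denominators have error at most $2\theta\le1/(8n)$, and the numerators have error at most $4KH\theta$.

It follows that every eligible item with $\mathbb E(1-w_{s,\{j\}})\le1/(4n)$ is listed. Every listed item has $\mathbb E(1-w_{s,\{j\}})\le1/(2n)$. Since $1-w_{s,X}\le\sum_{j\in X}(1-w_{s,\{j\}})$, we get $\mathbb Ew_{s,X_a}\ge1/2$. The empirical denominators are thus at least $1/3$, and every $\hat M$ used has error at most $24KH\theta\le\Delta/(8n)$.

**No wrong item is added.** Suppose $S$ lies in the child $c$. In the product $w_{s,X}=w_{s,X\cap c}\,w_{s,X\setminus c}$, the second factor is independent of the utilities in $c$. It cancels, so

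$$M(S,X,s)=M(S,X\cap c,s). \tag{9}$$

An item outside $c$ therefore gives an empirical increment of size at most $\Delta/(4n)$, and is not added.

**A missing item is found.** Suppose $T=c\setminus S$ is nonempty. Call $s$ *admissible* if $\mathbb E(1-w_{s,\{j\}})\le1/(4n)$ for all $j\in T$. By (7), the smallest scale satisfies $sY_T\le1/(8n)$ almost surely, so it is admissible. Let $s_*$ be the largest admissible scale. All smaller scales are also admissible. We claim that

$$\Pr\big(s_*Y_T\ge1/(16n)\big)\ge1/(8n). \tag{10}$$

If $s_*=\max\mathcal S$, then $s_*Y_T\ge1/2$ almost surely. Otherwise $2s_*$ is inadmissible, and (10) follows from

$$\frac1{4n}<\mathbb E(1-e^{-2s_*Y_T})\le\frac1{8n}+\Pr\Big(2s_*Y_T\ge\frac1{8n}\Big).$$

On the event in (10), the least $s\in\mathcal S$ with $sY_T\ge1/(16n)$ is admissible and satisfies $sY_T\le1/(8n)$. Hence, for one fixed admissible $s$, the event

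$$\mathcal E=\{1/(16n)\le sY_T\le1/(8n)\}$$

has probability at least $1/(8nJ)$.

By (8), $\log Y_S$ and $w_{s,T}$ are aligned. Moving one coordinate by at most $1/K$ from $\mathcal E$ keeps $sY_T$ in $[1/(48n),3/(8n)]$, by Lemma 5(c). At such points,

$$|\partial_lw_{s,T}|=sY_Te^{-sY_T}\,|\partial_l\log Y_T|\ge\frac{\gamma}{96n}\frac{p_l}{P_c}.$$

Apply Lemma 6(b) at $c$, with $b=\gamma^2/(96n)$ and $q=1/(8nJ)$. Since $\mathbb Ew_{s,T}\le1$,

$$M(S,T,s)-M(S,\varnothing,s)=\frac{\operatorname{Cov}(\log Y_S,w_{s,T})}{\mathbb Ew_{s,T}}\ge\Delta .$$

Inductively, the earlier blocks are whole children, so all of $T$ is unassigned. By admissibility it is listed, and (9) gives $M(S,X_h,s)=M(S,T,s)$. Some population increment is therefore at least $\Delta/n$. Its empirical version is at least $3\Delta/(4n)$, so the routine adds an item. Each block stops growing exactly when it is a child. □

### C.2 Regime (II): normalized pair moments

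Define

$$Q_{ij}=\frac{\mathbb E[Z_iZ_j]}{\mathbb EZ_i\,\mathbb EZ_j},\qquad\nu=\frac{\mathbb Ee^{-2k_vf_0}}{(\mathbb Ee^{-k_vf_0})^2}\ge1,\qquad\Delta'=\mu\gamma^2e^{-10KR}.$$

Independence gives $Q_{ij}=\nu\,\mathbb E[Y_iY_j]/(\mathbb EY_i\,\mathbb EY_j)$. In particular, $Q_{ij}=\nu$ for items in different children.

Take a cut $S\sqcup T$ of a child $c$. By Lemma 5(c), $\log Y_S$ varies by at most $4KR$ on the utility box. A further move of at most $1/K$ in one coordinate changes it by at most one. So $Y_S/\mathbb EY_S\ge e^{-5KR}$ at all these points, and likewise for $T$.

By (8), Lemma 6(b) applies at $c$ to $Y_S/\mathbb EY_S$ and $-Y_T/\mathbb EY_T$, with $\mathcal E$ the whole box. It gives

$$\sum_{i\in S,\,j\in T}\frac{\mathbb EY_i\,\mathbb EY_j}{\mathbb EY_S\,\mathbb EY_T}\Big(\frac{Q_{ij}}\nu-1\Big)=\frac{\operatorname{Cov}(Y_S,Y_T)}{\mathbb EY_S\,\mathbb EY_T}\le-\Delta' .$$

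The weights sum to one. Thus every cut of every child is crossed by a pair with $Q_{ij}\le\nu-\Delta'$, and such pairs connect each child.

The variables $Z_i/\mathbb EZ_i$ lie in $[e^{-6KR},e^{6KR}]$. Perturbing the table multiplies each empirical ratio $\hat Q_{ij}$ by a factor in $[e^{-4\theta},e^{4\theta}]$. Since $e^{KR}\le\Lambda$, Hoeffding's inequality gives $|\hat Q_{ij}-Q_{ij}|\le\Delta'/8$ for all $v,i,j$, with $m$ and $\theta$ as in Proposition 7.

**Routine.** Let $\hat\nu$ be the least threshold at which the graph of pairs with $\hat Q_{ij}\le\hat\nu$ is connected. Return the components of the graph of pairs with $\hat Q_{ij}\le\hat\nu-\Delta'/2$.

Because $v$ has at least two children, the pairs across children form a connected graph, and every connected graph contains one of them. Hence $|\hat\nu-\nu|\le\Delta'/8$. The final graph contains every pair with $Q_{ij}\le\nu-\Delta'$ and no pair across children. This completes the proof of Proposition 7. □

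## D WHY TEMPERATURE ERRORS DO NOT MULTIPLY

Fix an internal vertex $v\ne r$. In the next lemma the $\hat\tau_u$ are fixed numbers, and $\hat D_v$ is formed from exact shares. Put

$$\Psi(t,S)=\operatorname{Cov}\big(\hat D_v+t\log\pi_S,\ \hat D_v+t\log\pi_T\big)-\operatorname{Var}f_0 .$$

**Lemma 8 (Averaging of inherited errors).** Suppose $|\hat\tau_u/\tau_u-1|\le\rho\le1/2$ for all strict ancestors $u$ of $v$. Then $|\hat D_v-(f_v-f_0)|\le\rho H$. For every $\zeta>0$:

(a) If $t\ge\tau_v(1+\rho+\zeta)$, then $\Psi(t,S)\le-\mu\zeta/2+\rho^2H^2$ for every cut.

(b) If $0<t\le\tau_v(1-\rho-\zeta)$, then $\Psi(t,S)\ge\mu\zeta/2$ for every clean cut.

*Proof.* By (1),

$$\hat D_v+f_0=f_r+\sum_{u\to c}\frac{\hat\tau_u}{\tau_u}(f_c-f_u)=:f_v+E .$$

This depends only on the inside utilities. Since $f_c\le f_u$, the absolute differences telescope, and $|E|\le\rho(f_r-f_v)\le\rho H$.

For $l\in v$ we have $\partial_l(f_v+E)=\lambda\pi_l$, where

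$$\lambda=\frac{P_v}{P_r}+\sum_{u\to c}\frac{\hat\tau_u}{\tau_u}\Big(\frac{P_v}{P_c}-\frac{P_v}{P_u}\Big).$$

The weights $P_v/P_r$ and $P_v/P_c-P_v/P_u$ are nonnegative and sum to one. Hence $|\lambda-1|\le\rho$ at every utility vector.

Write $g_S=U_S(t)+E$, and similarly $g_T$. Since $f_0$ is independent of both, $\Psi(t,S)=\operatorname{Cov}(g_S,g_T)$. Lemma 5(b) gives

$$\partial_lg_S\ge\lambda\pi_l\ge\pi_l/2\quad(l\in S),\qquad\partial_lg_S=\pi_l(\lambda-t\kappa_{S,l})\quad(l\in T),$$

and symmetrically for $g_T$. The last derivative is at most $-\zeta\pi_l$ in case (a). In case (b), $\kappa_{S,l}=k_v$, so it is at least $\zeta\pi_l$.

Condition on the inside utilities $O$ that lie outside $v$. Apply Lemma 6(b) with $b=\zeta/2$ and $q=1$. The conditional covariance is at most $-\mu\zeta/2$ in (a), and at least $\mu\zeta/2$ in (b).

The messages $U_S,U_T$ are independent of $O$. The covariance of the two conditional means is therefore $\operatorname{Var}(\mathbb E[E\mid O])$, which lies in $[0,\rho^2H^2]$. The law of total covariance finishes the proof. □

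*Proof of Theorem 3.* Take $\theta$ from Proposition 7, and set

$$\zeta=\varepsilon\min\Big\{\frac{\mu}{16n^2H^2},\ \frac{\theta}{22nKH}\Big\},\qquad\xi=\frac{\mu\zeta}{80n^2}.$$

Both are $\varepsilon\Lambda^{-O(1)}$, and

$$2n\zeta\le\varepsilon/4,\qquad(2n\zeta H)^2\le\mu\zeta/4. \tag{11}$$

**One good event.** Observation error changes each $L_X$ by at most $2\eta$. By (7) and Cauchy–Schwarz, it changes each empirical covariance of two such variables by at most $12KH\eta$. Take $C$ large enough that $\eta\le\zeta$ and $12KH\eta\le\xi/2$.

Apply Hoeffding's inequality to the first moments and the at most $4^n$ product moments of the $L_X$. For large $C$, with probability at least $1-\delta/2$, every observed covariance of a pair $L_X,L_{X'}$ is within $\xi$ of its population value. Intersect this event with the event of Proposition 7. The rest of the argument is deterministic.

At $r$, the observed table has logarithmic error at most $2\eta\le\theta$. Its children are therefore correct, and $|\hat V-\operatorname{Var}f_0|\le\xi$.

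Every internal vertex has depth at most $n-1$. So each variable in step 3 is a linear combination of the $L_X$ whose coefficients have $\ell_1$ norm at most $3n$. By bilinearity, the empirical covariance minus $\hat V$ differs from $\Psi(t,S)$ by at most

$$9n^2\xi+\xi\le\mu\zeta/8. \tag{12}$$

This holds for all cuts and all such coefficients at once. Their dependence on the sample is therefore harmless.

**Induction on depth.** We show that each internal vertex at depth $d$ receives its correct children and satisfies $|\hat\tau_v/\tau_v-1|\le2d\zeta$. The case $d=0$ was just proved. For $d\ge1$, Lemma 8 applies with $\rho=2(d-1)\zeta$.

First take any $t\in\mathcal G$ with $|t/\tau_v-1|\le2n\zeta$. We have $1/t\le2K$ and $|1/t-k_v|\le4nK\zeta$. The observed $\hat D_v$ is within $2n\zeta H+6n\eta$ of $f_v-f_0$. So the logarithmic error of the table in step 2 is at most

$$2K(2n\zeta H+6n\eta)+4nK\zeta H+2\eta\le22nKH\zeta\le\theta .$$

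For every such $t$, therefore, $\Pi_t$ is the true partition into children.

The interval $[\tau_v(1-\rho-2\zeta),\ \tau_v(1-\rho-\zeta)]$ has length at least $\zeta/K$. By (11), it lies in $[1/(2K),1]$. It thus contains a grid point $t_-$, and $\Pi_{t_-}$ is correct. In particular, a true child $S$ is collected in step 2. Lemma 8(b) and (12) show that $(t_-,S)$ passes step 3, so $\hat\tau_v\ge t_-$.

Now let $t\ge\tau_v(1+\rho+\zeta)$ be a grid point. By Lemma 8(a), (11) and (12), the empirical covariance minus $\hat V$ is at most

$$-\mu\zeta/2+\mu\zeta/4+\mu\zeta/8<0$$

for every cut, including cuts collected from incorrect partitions. No such $t$ passes.

Thus $|\hat\tau_v/\tau_v-1|\le\rho+2\zeta=2d\zeta$, and $\Pi_{\hat\tau_v}$ is correct. This closes the induction, and (11) gives the claimed accuracy.

At most $n$ vertices are processed. Each uses at most $K/\zeta$ calls to CHILDREN and $n(K/\zeta)^2$ covariance evaluations. The total work is polynomial in $m$. □

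## E PROOF OF THE LOWER BOUND

*Proof of Theorem 4.* Let the nests be $A$ and $B$. Put $G_i=e^{2f_i}$ and $y_i=p_i/p_0$, and let a set subscript denote a sum. For $i\in A$ we have $y_i=G_i/\sqrt{G_A}$, so $G_i=y_iy_A$. The Jacobian determinant of this map is $2y_A^a$. Hence $y$ has density

$$4\exp\{\phi(y_A)+\phi(y_B)\},\qquad\phi(z)=a\log z-z^2 .$$

Swap $i\in A$ with $j\in B$. This relabeling exchanges the two laws, so their relative entropy is the same in both directions. Put $D=y_j-y_i$ and $x=D/y_A$. By the symmetry of $A$ and $B$,

$$\mathrm{KL}=2\,\mathbb E[\phi(y_A)-\phi(y_A+D)]=2\,\mathbb E[-a\log(1+x)+2y_AD+D^2].$$

The variables $y_A^2,y_B^2$ are Gamma$(a,1)$. The variables $\beta=y_i/y_A$ and $\beta'=y_j/y_B$ are Beta$(1,a-1)$. All four are independent, and $x=\beta'y_B/y_A-\beta$. Therefore

$$\mathbb E[y_AD]=-\frac{\operatorname{Var}y_A}{a}\le0,\qquad\mathbb Ex=\frac{\mathbb Ey_A\,\mathbb Ey_A^{-1}-1}{a}\ge0,\qquad\mathbb ED^2\le2\,\mathbb Ey_i^2=\frac4{a+1}.$$

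Next, $1+x\ge1-\beta$ and $x^2\le\beta^2+\beta'^2y_B^2/y_A^2$. The beta and gamma integrals give

$$\mathbb E\frac{x^2}{1+x}\le\frac{2}{a(a-2)}+\frac{2}{a(a+1)}\cdot\frac a{a-1}\cdot\frac{a-1}{a-2}\le\frac4{a(a-2)} .$$

Since $-\log(1+x)\le-x+x^2/(1+x)$, we obtain $\mathrm{KL}\le16/(a-2)$.

For $a\ge3$, the $a^2$ swaps give distinct trees. Fano's inequality, with the unswapped law as reference, bounds the average success probability from $m$ responses by

$$\frac{16m/(a-2)+\log2}{\log a^2}.$$

This is at least $1/2$ only if $m\ge(a-2)\log(a/2)/16$. □
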